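# Asymptotically Optimal Multi-Stream Change-Point Dating

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent watches $M$ data streams, reads one per time step, and must raise an alarm after one of them changes. We ask how accurately it can then say *when* the change happened. We prove a finite-sample lower bound on the worst-case mean squared error, valid for general distributions and every adaptive sampling rule. For a small Gaussian mean shift $\mu$ of known size and rare false alarms, the bound is asymptotically $4M^2/\mu^4$, and it is attained as $M\to\infty$. When the size is unknown, the optimal error is asymptotically $16\zeta(3)M^2/\mu^4$ for every $M$, which is the error of round-robin sampling. Indeed, no rule improves on round-robin by a fixed fraction on more than a bounded number of octaves of $\mu$. Both constants are attained together with first-order optimal detection delay.

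## 1 INTRODUCTION

After a monitoring system raises an alarm, its operator usually needs to know when the fault began. The answer determines which production batches to recall, which logs to audit, or which sensor readings to discard. It is harder to obtain when only one source can be read at a time, because skipped observations cannot be recovered.

We study the model of Kartzman, Hawkins, and Hale [1], in which one of $M$ streams shifts by an amount with no known lower bound. Their Decaying-$\epsilon$-FOCuS algorithm reports an estimated change time when it stops. It also uses the age of its running estimate to decide how much to explore. This suggests two questions. How accurate can the reported time be? Does adaptive sampling make it more accurate?

Adaptive sampling shortens detection delay by concentrating on a suspicious stream. For dating, the useful observations are those taken near the change, when there is little reason for suspicion. We show that adaptivity still helps, but only if the size of the change is roughly known.

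The paper makes three contributions.

1. We show that the optimal dating error is determined by the age of a running estimate when *no* change occurs. This gives an explicit lower bound for every procedure (Theorem 1). Myopic sampling attains it for many Gaussian streams and a small known shift (Theorem 2).
2. We prove that a procedure can beat round-robin by a fixed fraction on only boundedly many octaves of the shift. The bound depends on neither $M$ nor the false alarm rate (Theorem 3).
3. We give a procedure that needs no knowledge of the shift, matches round-robin in accuracy, and has first-order optimal delay (Theorem 4). With many streams, not knowing the shift therefore costs exactly a factor $4\zeta(3)\approx4.81$.

**Related Literature.** Work on constrained sampling has concentrated on delay [1–6]. The myopic rule we use is from [2], and repeated sequential tests were used for dynamic sampling in [7]. The analysis in [1] bounds the change-point estimate when the change occurs at time zero, as a step toward a delay bound. We know of no earlier sharp result on dating error in this model.

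For a fully observed stream, change-point estimation is classical [8, 9], and the constant $16\zeta(3)$ is due to Rubin and Song [10]. Confidence sets after an alarm are studied in [11]. The adaptive designs of [12, 13] can query any location at any stage, whereas our agent cannot revisit the past.

Our proofs borrow several ideas. Proposition 1 adapts the fact that a variance equals the mean square of the mean residual life [14]. The pigeonhole argument over scales in Theorem 3 is modeled on selective prediction [15, 16]. Lemma 1 combines the shift identity of [17] with Kubokawa's integration argument for restricted location parameters, as used in [18].

**Notation.** We write $[M]=\{1,\dots,M\}$, $\Phi$ for the standard normal distribution function, and $D(f\|g)$ for KL-divergence. Also $\zeta(3)=\sum_{n\ge1}n^{-3}$ and $\mathbb E[Y;E]=\mathbb E[Y\mathbf 1_E]$. An *octave* is an interval $[x,2x]$ with $x>0$.

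## 2 PROBLEM FORMULATION AND BACKGROUND

### 2.1 Problem Formulation

At time $t$ the agent selects a stream $A_t\in[M]$ and observes $X_t$. The $\sigma$-algebra $\mathcal F_t$ is generated by $X_1,\dots,X_t$ and an independent random seed, and $A_t$ is $\mathcal F_{t-1}$-measurable. Under $\mathbb P_{m,\nu}$, the conditional density of $X_t$ given $\mathcal F_{t-1}$ is $f_1$ if $A_t=m$ and $t>\nu$, and $f_0$ otherwise. Under $\mathbb P_\infty$ it is always $f_0$.

**Assumption 1.** The two distributions are mutually absolutely continuous, and $J:=D(f_0\|f_1)\in(0,\infty)$.

In the *Gaussian model*, $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$, so $J=\mu^2/2$.

A procedure $\pi=(A,\tau,\hat\nu)$ consists of a sampling rule, a stopping time $\tau\ge1$, and a real $\mathcal F_\tau$-measurable estimate. Its average run length, expected detection delay, and mean squared error are

$$\mathrm{ARL}=\mathbb E_\infty[\tau],\qquad \mathrm{EDD}=\sup_{m,\nu}\mathbb E_{m,\nu}[\tau-\nu\mid\tau>\nu],\qquad \mathrm{MSE}=\sup_{m,\nu}\mathbb E_{m,\nu}[(\hat\nu-\nu)^2\mid\tau>\nu].$$

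The suprema run over $m\in[M]$ and integers $\nu\ge0$ with $\mathbb P_\infty(\tau>\nu)>0$. The loss is infinite if $\tau=\infty$. In the Gaussian model we add a subscript $\mu$.

**Problem 1.** For $0<a\le b$, determine

$$\mathcal R_M(a,b):=\lim_{\gamma\to\infty}\ \inf_{\pi:\,\mathrm{ARL}\ge\gamma}\ \sup_{a\le\mu\le b}\frac{\mu^4}{M^2}\,\mathrm{MSE}_\mu .$$

The limit exists by monotonicity. The case $a=b$ is a known shift, and $b/a\to\infty$ describes a shift of unknown order of magnitude.

### 2.2 Single-Stream Change-Point Estimation

Let $B$ be a two-sided standard Brownian motion, and put

$$\mathcal Z(s)=e^{B(s)-|s|/2},\qquad \Pi_x=\frac{\int_{-x}^\infty s\mathcal Z(s)\,ds}{\int_{-x}^\infty\mathcal Z(s)\,ds},\qquad 0\le x\le\infty .$$

For one stream and a small shift, the error of the likelihood-weighted mean of the candidate change-points is approximately $\Pi_\infty/\mu^2$ [9]. By [10], $\mathbb E[\Pi_\infty^2]=16\zeta(3)\approx19.23$. Round-robin sampling stretches time by $M$, so its benchmark error is $16\zeta(3)M^2/\mu^4$.

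### 2.3 Decaying-$\epsilon$-FOCuS

The Gaussian algorithm of [1] gives each stream the statistic $\max_k k\bar x_k^2/2$, where $\bar x_k$ is the mean of that stream's last $k$ observations. The *leader* is a stream with the largest statistic. Let $\hat\nu_t$ be the time of the leader's last observation before its maximizing window, or $0$ if there is none.

At time $t$ the algorithm samples a uniformly chosen stream with probability $\min\{1,M(t-\hat\nu_{t-1})^{-1/3}\}$, and otherwise samples the leader. It stops when a statistic reaches a threshold $\lambda$.

## 3 THE DATING ALGORITHMS

We give one Gaussian procedure for a known shift and one for an unknown shift. Both use $\lambda=\log\gamma$.

*Shifted-Myopic* uses the sampling and stopping rules of [2]. It starts on a uniformly chosen stream and computes

$$W_0=0,\qquad W_t=(W_{t-1}+\mu X_t-\mu^2/2)^+ .$$

Whenever an observation leaves $W_t=0$, it moves to the next stream in cyclic order. It stops when $W_t\ge\lambda$ and reports

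$$\hat\nu=\max\{t<\tau:W_t=0\}-2M/\mu^2 .$$

The correction accounts for the wait until the rule settles on the changed stream.

*Scan-and-Confirm* samples evenly until the evidence is strong, and only then concentrates on one stream. With high probability, the observations around the change are therefore equally spaced.

**Algorithm 1: Scan-and-Confirm.** Set $w=\lceil\sqrt\lambda\rceil$ and repeat the following epoch.

1. **Scan.** Make $w$ passes through streams $1,\dots,M$. Let $m^*$ have the largest absolute sample mean in this scan. If that value is below $w^{-1/4}$, begin a new epoch.
2. **Calibrate.** Take $w$ new observations from $m^*$, with mean $\theta$. If $|\theta|<w^{-1/4}$, begin a new epoch.
3. **Confirm.** Take $n_\theta=\lceil2\lambda(1+w^{-1/4})/\theta^2\rceil$ new observations from $m^*$, with sum $S$. If $S^2<2\lambda n_\theta$, begin a new epoch.
4. **Stop.** Let $x_1,\dots,x_h$ be the observations of $m^*$ in the last three scans (all scans if there are fewer), taken at times $t_1<\dots<t_h$. Report
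$$\hat\nu=\frac{\sum_i t_i\omega_i}{\sum_i\omega_i},\qquad \omega_i=\exp\sum_{l>i}(\theta x_l-\theta^2/2).$$

## 4 PERFORMANCE GUARANTEES

Section 4.1 requires only Assumption 1. Section 4.2 treats the Gaussian model, and Section 4.3 returns to Problem 1. Proofs are in Appendix A.

### 4.1 Distribution-Independent Results

**Theorem 1.** Let $\gamma>1$, $\delta=(1+\log\gamma)/(\gamma-1)$, and $v(z)=e^z/(e^z-1)^2$. Every procedure with $\mathrm{ARL}\ge\gamma$ satisfies

$$\mathrm{MSE}\ge e^{-\delta}\,v\big((1+\delta)J/M+2\delta\big).$$

As $\gamma\to\infty$, the bound tends to $v(J/M)\ge(M/J)^2-1/12$. It involves $D(f_0\|f_1)$, whereas delay is governed by $D(f_1\|f_0)$.

The proof rests on an exact identity. Fix a stream $m$, and define

$$Z_t=\prod_{i\le t:\,A_i=m}\frac{f_0(X_i)}{f_1(X_i)},\qquad H_t=\sum_{s=0}^tZ_s,\qquad \alpha_t=\frac1{H_t}\sum_{s=0}^t(t-s)Z_s .$$

Then $t-\alpha_t$ is the posterior mean of $\nu$ under a uniform prior on $\{0,\dots,t\}$. We call $\alpha_t$ the *age*.

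**Proposition 1.** Let $\tau$ be finite almost surely under every $\mathbb P_{m,\nu}$, and let $\sigma=\tau\wedge n$ for an integer $n\ge1$. For every sampling rule,

$$\min_{\hat\nu}\sum_{\nu=0}^{n-1}\mathbb E_{m,\nu}[(\hat\nu-\nu)^2;\tau>\nu]=\mathbb E_\infty\sum_{t=1}^{\sigma-1}\alpha_t(1+\alpha_{t-1}).$$

Consequently, every procedure satisfies, for all $m$ and $n$,

$$\mathrm{MSE}\cdot\mathbb E_\infty[\sigma]\ \ge\ \mathbb E_\infty\sum_{t=1}^{\sigma-1}\alpha_t(1+\alpha_{t-1})\ \ge\ \mathbb E_\infty\sum_{t=0}^{\sigma-1}\alpha_t^2. \tag{1}$$

The right side involves only the no-change measure, under which some stream receives at most a fraction $1/M$ of the samples.

### 4.2 Gaussian Results

**Theorem 2.** For $M\ge2$, Shifted-Myopic has $\mathrm{ARL}\ge\gamma$, and $\mathrm{EDD}_\mu\le2\lambda/\mu^2+O(1)$ as $\gamma\to\infty$. Moreover,

$$\limsup_{\gamma\to\infty}\mu^4\,\mathrm{MSE}_\mu\le4(M^2+3M+8)(1+o(1)),$$

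where $o(1)\to0$ as $\mu\to0$, uniformly in $M$.

For small shifts this beats round-robin at every $M\ge2$, since $4(M^2+3M+8)\le18M^2$. Our main result says that such a gain is confined to boundedly many scales.

**Theorem 3.** For every $\varepsilon>0$ there is a finite $K(\varepsilon)$ with the following property. Take any $M\ge1$, any $\gamma>1$, and any procedure with $\mathrm{ARL}\ge\gamma$. Then the values $|\mu|$ for which

$$\frac M\gamma\le\mu^2\le M\qquad\text{and}\qquad\mathrm{MSE}_\mu\le\big(16\zeta(3)-\varepsilon\big)\frac{M^2}{\mu^4} \tag{2}$$

can be covered by $K(\varepsilon)$ octaves.

To gain at shift $\mu$, a rule must vary its sampling rate on the time scale $M/\mu^2$. These rates form a martingale across scales, so they can vary substantially at only a few scales.

**Theorem 4.** Scan-and-Confirm has $\mathrm{ARL}\ge\gamma$. For all $M$ and $\mu\ne0$, it has $\mathrm{EDD}_\mu\le(1+o(1))2\lambda/\mu^2$ as $\gamma\to\infty$. There is also a function $\psi$ with $\limsup_{b\to0}\psi(b)\le16\zeta(3)$ such that, for all $M$ and $0<a\le b\le1/10$,

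$$\limsup_{\gamma\to\infty}\ \sup_{a\le|\mu|\le b}\frac{\mu^4}{M^2}\,\mathrm{MSE}_\mu\le\psi(b).$$

Inequality (1) also applies to the algorithm that prompted our question. The guarantees in [1] concern $\nu=0$ and do not conflict with the following result.

**Proposition 2.** Let $M\ge2$ and $\mu\ne0$. With the sampling and stopping rules of Decaying-$\epsilon$-FOCuS, and any estimator, $\mathrm{MSE}_\mu\to\infty$ as $\lambda\to\infty$.

### 4.3 Optimality Properties

Theorems 1 and 2 give

$$4-\frac{\mu^4}{12M^2}\le\mathcal R_M(\mu,\mu)\le4\Big(1+\frac3M+\frac8{M^2}\Big)(1+o(1)).$$

If $b/a>2^{K(\varepsilon)}$, then $K(\varepsilon)$ octaves cannot cover $[a,b]$. For $b\le1/10$, Theorems 3 and 4 then give $16\zeta(3)-\varepsilon\le\mathcal R_M(a,b)\le\psi(b)$. This proves the following.

**Corollary 1.** As $\mu\to0$ and $M\to\infty$,

$$\mathcal R_M(\mu,\mu)\to4 .$$

As $b\to0$ and $b/a\to\infty$, uniformly in $M\ge1$,

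$$\mathcal R_M(a,b)\to16\zeta(3).$$

Both procedures also match the first-order delay bound $2\log\gamma/\mu^2$ of [19]. Optimal dating therefore costs nothing in delay to first order.

## 5 CONCLUSION

With many streams and a small known shift, adaptive sampling reduces the dating error of round-robin by a factor $4\zeta(3)$. The whole gain disappears when the shift may range over many orders of magnitude. For fixed $M\ge2$ we only bracket the known-shift constant, and our proof gives no explicit $K(\varepsilon)$. Determining these quantities, and treating other losses, remain open.

## A PROOFS

### A.1 Basic Facts

**Fact 1** ([10]). $\mathbb E[\Pi_\infty^2]=16\zeta(3)$.

**Fact 2** ([20, XII.7]). For a random walk $S_n$, let $\eta=\inf\{n\ge1:S_n\le0\}$. For $0\le s<1$,

$$\sum_{n\ge0}s^n\mathbb P(\eta>n)=\exp\sum_{n\ge1}\frac{s^n}n\mathbb P(S_n>0),\qquad \mathbb P(\eta=\infty)=\exp\Big(-\sum_{n\ge1}\frac{\mathbb P(S_n\le0)}n\Big).$$

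For symmetric continuous steps, $\mathbb P(\eta>L)=\binom{2L}L4^{-L}\ge1/(2\sqrt L)$ for $L\ge1$.

**Fact 3** ([21]). Let $q=\exp\big(-\sum_{n\ge1}n^{-1}\Phi(-|\mu|\sqrt n/2)\big)$. Then $2q^2/\mu^2\to1$ as $\mu\to0$.

**Fact 4** (Harris's inequality). For independent real random variables, an increasing event and a decreasing event are non-positively correlated.

### A.2 Distribution-Independent Proofs

Below, $N_t$ is the number of observations of stream $m$ up to time $t$.

**Proof of Proposition 1.** The definitions give

$$H_t\alpha_t=H_{t-1}(1+\alpha_{t-1}). \tag{3}$$

Let $V_t=\min_c\sum_{s\le t}Z_s(c-s)^2$, which is attained at $c=t-\alpha_t$. Then $V_0=0$, and

$$V_t-V_{t-1}=\min_c\big\{H_{t-1}(c-t+1+\alpha_{t-1})^2+Z_t(c-t)^2\big\}=\frac{H_{t-1}Z_t}{H_t}(1+\alpha_{t-1})^2=Z_t\alpha_t(1+\alpha_{t-1}).$$

On $\{\nu<\tau<\infty\}$, the density of $\mathbb P_{m,\nu}$ with respect to $\mathbb P_\infty$ on $\mathcal F_\tau$ is $Z_\nu/Z_\tau$. The sum to be minimized is thus

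$$\mathbb E_\infty\Big[Z_\tau^{-1}\sum_{\nu<\sigma}Z_\nu(\hat\nu-\nu)^2;\ \tau<\infty\Big].$$

Minimizing pointwise and changing measure back gives

$$\mathbb E_\infty[V_{\sigma-1}/Z_\tau;\ \tau<\infty]=\sum_{t=1}^{n-1}\mathbb E_{m,t}[\alpha_t(1+\alpha_{t-1});\ \tau>t].$$

The $t$-th integrand is $\mathcal F_t$-measurable, and $\mathbb P_{m,t}=\mathbb P_\infty$ on $\mathcal F_t$. This proves the identity.

For (1) we may assume $\mathrm{MSE}<\infty$, so the identity applies. Now use $\sum_{\nu<n}\mathbb P_\infty(\tau>\nu)=\mathbb E_\infty[\sigma]$, and $\alpha_t\le1+\alpha_{t-1}$ from (3). ∎

**Proof of Theorem 1.** Take $n$ with $\Gamma:=\mathbb E_\infty[\sigma]>1$, and choose $m$ with $\mathbb E_\infty[N_\sigma]\le\Gamma/M$. For $t\ge1$ put $z_t=\log(1+1/\alpha_t)$, so that $v(z_t)=\alpha_t(1+\alpha_t)$. Telescoping, with (3), $H_0=1$ and $\alpha_0=0$, gives

$$\sum_{t=1}^{\sigma-1}z_t=\log H_{\sigma-1}+\log(1+\alpha_{\sigma-1}),$$

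$$\sum_{t=1}^{\sigma-1}\log\big(\alpha_t(1+\alpha_{t-1})\big)=\sum_{t=1}^{\sigma-1}\log v(z_t)-\log(1+\alpha_{\sigma-1}).$$

Since $1+\alpha_{\sigma-1}\le\sigma$, we have $\mathbb E_\infty\log(1+\alpha_{\sigma-1})\le\log\Gamma$. Optional stopping gives $\mathbb E_\infty\log Z_\sigma=J\,\mathbb E_\infty[N_\sigma]$ and

$$\mathbb E_\infty[H_{\sigma-1}/Z_\sigma]=\sum_{s<n}\mathbb E_\infty[Z_s/Z_\sigma;\ \sigma>s]=\Gamma .$$

By Jensen's inequality, $\mathbb E_\infty\log H_{\sigma-1}\le J\Gamma/M+\log\Gamma$.

Write $\langle Y_t\rangle=(\Gamma-1)^{-1}\mathbb E_\infty\sum_{t=1}^{\sigma-1}Y_t$, which is an average under a probability measure. Put $\delta_\Gamma=(1+\log\Gamma)/(\Gamma-1)$. The preceding bounds give

$$\langle z_t\rangle\le\frac{J\Gamma/M+2\log\Gamma}{\Gamma-1}\le(1+\delta_\Gamma)\frac JM+2\delta_\Gamma .$$

The function $\log v(z)=-2\log(2\sinh(z/2))$ is convex and decreasing. Two applications of Jensen's inequality yield

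$$\log\langle\alpha_t(1+\alpha_{t-1})\rangle\ge\log v(\langle z_t\rangle)-\frac{\log\Gamma}{\Gamma-1}.$$

Combine this with (1) and $(\Gamma-1)/\Gamma\ge e^{-1/(\Gamma-1)}$ to obtain the theorem with $\delta_\Gamma$ in place of $\delta$. That bound is continuous and increasing in $\Gamma$, and $\Gamma\uparrow\mathrm{ARL}\ge\gamma$ as $n\to\infty$. ∎

### A.3 Known-Shift Proofs

**Proof of Theorem 2.** Under $\mathbb P_\infty$ the observations are i.i.d., so $W$ is an ordinary CUSUM and $\mathrm{ARL}\ge e^\lambda$ [22].

Continue the sampling rule past $\tau$. Call the period from a zero of $W$ until the next zero a *visit*. Under $\mathbb P_{m,\nu}$, let $\nu+T$ be the last zero. In Steps 1–4, asymptotics are as $\mu\to0$ and are uniform in $M,m,\nu,\lambda$.

*Step 1: one visit.* Let $S_n$ have $\mathcal N(-J,2J)$ steps, and put $p_n=\mathbb P(S_n>0)=\Phi(-\sqrt{nJ/2})$. A visit to an unchanged stream has the length $\eta$ of Fact 2, so $\mathbb E[\eta]=1/q$. By the same fact, a visit to stream $m$ begun at or after $\nu$ never ends with probability $q$. Fact 3 gives $q^2\sim J$.

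Define $\xi$ by $\mathbb P(\xi=n)=q\,\mathbb P(\eta>n)$ for $n\ge0$. Its generating function is $\exp\sum_n(s^n-1)p_n/n$, so its mean is $\sum p_n$ and its variance is $\sum np_n$. We have

$$\sum_n p_n\le\int_0^\infty\Phi(-\sqrt{xJ/2})\,dx=\frac1J,\qquad \sum_n\big(n-\tfrac12\big)p_n\le\int_0^\infty x\,\Phi(-\sqrt{xJ/2})\,dx=\frac3{J^2}.$$

Hence

$$\mathbb E[J\xi]\le1,\qquad \mathbb E[(J\xi)^2]\le4+o(1),\qquad q\,\mathbb E[\eta^2]=2\,\mathbb E[\xi]+1\le2/J+1. \tag{4}$$

*Step 2: later visits.* Let $U$ be the time from the first zero at or after $\nu$, when there is one, to the last zero. Given the past,

$$U=U_0+\sum_{i=1}^GC_i$$

with independent components. Here $U_0$ is a sum of at most $M-1$ copies of $\eta$, and $\mathbb P(G=g)=q(1-q)^g$ for $g\ge0$. Each $C_i$ is the sum of $M-1$ copies of $\eta$ and the length $\eta'$ of a visit to stream $m$ conditioned to end.

The likelihood ratio of a completed visit is at most $1$, so $\mathbb P(\eta'=n)\le\mathbb P(\eta=n)/(1-q)$. Thus $\beta:=q\,\mathbb E[\eta']\in[0,1+o(1)]$, and

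$$\mathbb E[C_i]=(M-1+\beta)/q,\qquad \operatorname{Var}C_i\le M\,\mathbb E[\eta^2]/(1-q).$$

By (4) and the moment formulas for a random sum, $J\sum_{i\le G}C_i$ has mean $(1+o(1))(M-1+\beta)$. Its variance is at most $(1+o(1))\big((M-1+\beta)^2+2M\big)$. Also $\|JU_0\|_2=O(MJ^{1/4})$. Since $(M-1+\beta)^2+(1-\beta)^2\le M^2+o(M^2)$,

$$\mathbb E[JU]\le M+o(M),\qquad \mathbb E[(JU-M)^2]\le M^2+2M+o(M^2). \tag{5}$$

*Step 3: the visit in progress.* Under $\mathbb P_\infty$, let $\xi^-,\xi^+\ge0$ be the distances from $\nu$ to the nearest zero of $W$ on the left and on the right. The stationary CUSUM $W^*$ with the same increments satisfies $W^*\ge W$. Its zeros form a stationary renewal process, for which both distances have the law of $\xi$. So $\xi^\pm$ are stochastically dominated by $\xi$, and $W_\nu$ by $W_0^*$.

These three variables increase with the increments, while $\{\tau>\nu\}$ is a decreasing event. By Fact 4, the dominations persist given $\tau>\nu$.

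*Step 4: the error.* Under $\mathbb P_{m,\nu}$, given $\mathcal F_\nu$, the first zero at or after $\nu$ equals $\nu+n$ with probability at most $\mathbb P_\infty(\xi^+=n\mid\mathcal F_\nu)$. This again holds because the likelihood ratio is at most $1$. On that event $T=n+U$. By (4) and (5), these events together contribute at most $M^2+2M+4+o(M^2)$ to $\mathbb E_{m,\nu}[(JT-M)^2\mid\tau>\nu]$.

If there is no such zero, then $A_{\nu+1}=m$ and $T=-\xi^-$. The random starting stream makes $A_{\nu+1}$ uniform and independent of $X_1,\dots,X_\nu$. This case therefore contributes at most $M^{-1}\mathbb E[(J\xi+M)^2]$. For $M\ge2$ we obtain

$$\mathbb E_{m,\nu}[(JT-M)^2\mid\tau>\nu]\le\Big(1+\frac1M\Big)(M^2+2M+4)+o(M^2)\le M^2+3M+8+o(M^2). \tag{6}$$

*Step 5: the threshold.* Now fix $\mu$ and $M$, and condition on $\tau>\nu$. The last zero before $\tau$ lies between $\nu-\xi^-$ and $\nu+T$. By Steps 2–4, its squared distance from $\nu$ is uniformly integrable over $\nu$ and $\lambda$.

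It differs from $\nu+T$ only if a visit reaches $\lambda$ and then ends. From height $y$, this has probability at most $e^{y-\lambda}$, by the maximal inequality for $e^{S_n}$ and the likelihood ratio bound. The expected number of visits begun at or after $\nu$ is at most $M/q$. So the two zeros differ with probability at most

$$\mathbb P(W_0^*>\lambda/2)+e^{-\lambda/2}+Me^{-\lambda}/q,$$

which tends to $0$. The MSE bound now follows from (6) and $J=\mu^2/2$.

Finally, immediately after each post-change observation of stream $m$, $W$ is at least the total log-likelihood ratio of those observations. By Wald's identity and the bounded mean overshoot, at most $\lambda/J+O(1)$ of them are needed on average. Other streams are sampled at most $T^+$ times after $\nu$. This gives the delay bound. ∎

### A.4 Unknown-Shift Proofs

**Lemma 1.** For all $x\ge0$, $\mathbb E[\Pi_x^2]\le16\zeta(3)$, with equality at $x=0$.

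*Proof.* Let $p=\mathcal Z/\int\mathcal Z$. By the Cameron–Martin formula, under the measure $\mathcal Z(t)\,d\mathbb P$ the process $\mathcal Z(t+\cdot)/\mathcal Z(t)$ has the law of $\mathcal Z$. Since $p(t)=\mathcal Z(t)p(0)$, every functional $G\ge0$ satisfies

$$\mathbb E[p(t)G(p(t+\cdot))]=\mathbb E[p(-t)G(p)].$$

Let $c(u)=\int_u^\infty sp(s)\,ds\big/\int_u^\infty p(s)\,ds$, which is increasing in $u$. Take $G(p)=\Pi_x^2$ and integrate over $t$ to get

$$\mathbb E[\Pi_x^2]=\mathbb E\int p(t)\big(c(t-x)-t\big)^2dt,\qquad 0\le x\le\infty .$$

For finite $x$, almost surely,

$$\begin{aligned}\int p(t)\big[(c(t-x)-t)^2-(c(-\infty)-t)^2\big]dt&=2\iint_{u\le t-x}(c(u)-t)\,p(t)\,dt\,dc(u)\\&=2\int\big(c(u)-c(u+x)\big)\Big(\int_{u+x}^\infty p\Big)dc(u).\end{aligned}$$

The interchange is valid because the negative part of the integrand has integral at most half the variance of $p$. The last expression is nonpositive, and it vanishes at $x=0$. Apply Fact 1. ∎

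**Proof of Theorem 3.** Suppose the theorem fails for some $\varepsilon$. For a triple $(M,\gamma,\pi)$, let $K$ count the distinct values $j=\lfloor\log_2(M/\mu^2)\rfloor$ over shifts satisfying (2). There is then a sequence of triples with $K\to\infty$. Unless stated otherwise, limits are along this sequence.

For each triple, take $n$ such that $\sigma=\tau\wedge n$ has $\Gamma:=\mathbb E_\infty[\sigma]\ge\gamma/2$. Choose $m$ with $\mathbb E_\infty[N_\sigma]\le\Gamma/M$. These choices do not depend on $\mu$.

*Step 1: choosing a scale.* Put $\Delta=\lfloor\sqrt K\rfloor$ and $j^*=\lfloor\log_2\gamma\rfloor-\Delta$. Discard the $2\Delta$ smallest and the $2\Delta$ largest values of $j$. Each remaining value satisfies $2\Delta\le j\le j^*-\Delta$.

Let $\bar\sigma$ be $\sigma$ rounded up to a multiple of $2^{j^*}$. Then $\bar\Gamma:=\mathbb E_\infty[\bar\sigma]$ lies in $[\Gamma,(1+2^{1-\Delta})\Gamma]$. Define a probability measure on pairs of an outcome and a time $u$ by

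$$\mathbb E_Q[Y]=\bar\Gamma^{-1}\,\mathbb E_\infty\sum_{u=0}^{\bar\sigma-1}Y(u).$$

Put $\bar N_t=N_{t\wedge\sigma}$, with $\bar N_t=0$ for $t<0$. The normalized sampling rate on the dyadic block of level $k$ containing $u$ is

$$r_k(u)=M2^{-k}\big(\bar N_{(i+1)2^k}-\bar N_{i2^k}\big),\qquad i=\lfloor u/2^k\rfloor .$$

For $0\le k\le k'\le j^*$, we have $\mathbb E_Q[r_k]\le1$. Moreover, $r_{k'}$ is the conditional expectation of $r_k$ given the outcome and $\lfloor u/2^{k'}\rfloor$. Hence $e_k:=\mathbb E_Q[(1+r_k)^{-1}]\in[0,1]$ satisfies

$$e_k-e_{k'}=\mathbb E_Q\Big[\frac{(r_k-r_{k'})^2}{(1+r_k)(1+r_{k'})^2}\Big]\ge0. \tag{7}$$

The sum of $e_{j-\Delta}-e_{j+\Delta}$ over the remaining $j$ is at most $2\Delta$. For one of them, therefore,

$$e_{j-\Delta}-e_{j+\Delta}\le\frac{2\Delta}{K-4\Delta}\to0 .$$

Fix this $j$ and a corresponding $\mu$ satisfying (2). Put $\ell=M/\mu^2\in[2^j,2^{j+1})$ and $r=r_{j+\Delta}(u)$. Then $\ell\to\infty$ and $\ell/\Gamma\to0$. The rates are tight, so (7) gives $r_{j-d}(u)-r\to0$ in $Q$-probability for each fixed $d\ge0$.

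*Step 2: sampling is locally uniform.* Let $h=O(\ell)$ be a deterministic integer. Replacing $u$ by $u+h$ changes $Q$ by at most $|h|/\bar\Gamma\to0$ in total variation. The two times lie in different blocks of level $j+\Delta$ with probability at most $|h|2^{-j-\Delta}\to0$. Thus $r_{j-d}(u+h)-r\to0$ in probability as well.

Fix $T>0$ and define

$$\Lambda(s)=\mu^2\big(\bar N_{u+\lfloor s\ell\rfloor}-\bar N_u\big),\qquad -1\le s\le T .$$

For fixed $d$, this window meets a bounded number of blocks of level $j-d$. Each has rate $r+o_P(1)$, and length at most $2^{-d}$ in the variable $s$. Summing over complete blocks and bounding the two incomplete ones gives

$$\sup_s|\Lambda(s)-rs|\le2^{1-d}r+o_P(1).$$

Since $r$ is tight and $d$ is arbitrary, the supremum tends to $0$ in probability. Put $\hat r=-\Lambda(-1)$, which depends only on the history up to $u$. Then, in probability,

$$\hat r-r\to0,\qquad \sup_{0\le s\le T}|\Lambda(s)-\hat rs|\to0. \tag{8}$$

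Pass to a subsequence, independent of $T$, along which $\hat r$ converges in law to some $r_\infty$. By Fatou's lemma applied to $r$, $\mathbb E[r_\infty]\le1$.

*Step 3: the limiting age.* Let $Q'$ be $Q$ conditioned on $u<\sigma$. This event has probability $\Gamma/\bar\Gamma\to1$, so the conclusions of Step 2 hold under $Q'$.

Generate stream $m$ from an i.i.d. sequence $X^{(m)}_1,X^{(m)}_2,\dots$ drawn in advance. Since $\{u<\sigma\}\in\mathcal F_u$, under $Q'$ the unread variables $X^{(m)}_{N_u+i}$ are i.i.d. standard normal and independent of $\hat r$. On an extended space, there is thus a Brownian motion $B$ independent of $\hat r$ with

$$B(i\mu^2)=\mu\sum_{l=1}^iX^{(m)}_{N_u+l}\qquad\text{for all }i\ge0 .$$

Let $t=u+\lfloor T\ell\rfloor$. The event $t<\sigma$ has $Q'$-probability at least $1-T\ell/\Gamma\to1$. On this event,

$$Z_{u+\lfloor s\ell\rfloor}/Z_u=e^{\Lambda(s)/2-B(\Lambda(s))},\qquad 0\le s\le T .$$

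Deleting the candidate change-points before $u$ can only decrease the weighted average $\alpha_t$. Hence

$$\frac{\alpha_t}\ell\ge F_T(B,\Lambda)-o_P(1),\qquad F_T(B,\Lambda):=\frac{\int_0^T(T-s)\,e^{\Lambda(s)/2-B(\Lambda(s))}ds}{\int_0^Te^{\Lambda(s)/2-B(\Lambda(s))}ds}.$$

By (1), $\mathrm{MSE}_\mu\ge\mathbb E_{Q'}[\alpha_t^2;\ t<\sigma]$. Now (8), the continuous mapping theorem, independence, and Fatou's lemma give

$$\liminf\frac{\mathrm{MSE}_\mu}{\ell^2}\ge\mathbb E[h_T(r_\infty)],\qquad h_T(y):=\mathbb E\big[F_T(B,s\mapsto ys)^2\big].$$

We have $h_T(0)=T^2/4$. For $y>0$, time reversal shows that $F_T(B,s\mapsto ys)$ has the law of

$$y^{-1}\int_0^{yT}s\mathcal Z(s)\,ds\Big/\int_0^{yT}\mathcal Z(s)\,ds,$$

which increases to $\Pi_0/y$ as $T\to\infty$. By Lemma 1, $h_T(y)\uparrow16\zeta(3)/y^2$ for every $y\ge0$, with the value $\infty$ at $0$. Monotone convergence and Jensen's inequality yield

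$$\liminf\frac{\mathrm{MSE}_\mu}{\ell^2}\ge16\zeta(3)\,\mathbb E[r_\infty^{-2}]\ge16\zeta(3).$$

This contradicts (2). ∎

The next lemma controls the estimator in Algorithm 1. For $\rho>0$ and integers $k\ge0$, $k'\ge1$, put

$$\omega_\rho(s)=\mathcal Z(s)^\rho e^{\rho(\rho-1)s/2},\qquad \Psi=\frac{\sum_{-k<i\le k'}i\mu^2\,\omega_\rho(i\mu^2)}{\sum_{-k<i\le k'}\omega_\rho(i\mu^2)}.$$

For $0<b\le1/10$ define

$$\psi(b)=\sup_{0<|\mu|\le b}\ \sup_{\mathcal K}\ \mathbb E\Big[\sup\big\{\Psi^2:\ |\rho-1|\le b,\ k'\mu^2\ge1/b,\ k\in\mathcal K\big\}\Big],$$

where $\mathcal K$ is either a singleton or the set $\{k:k\mu^2\ge1/b\}$.

**Lemma 2.** The function $\psi$ is finite, and $\limsup_{b\to0}\psi(b)\le16\zeta(3)$.

*Proof.* Let $R=\sup\{|s|:B(s)\ge|s|/10\}$ and $B^*=\max_{0\le s\le1}|B(s)|$. For $|\rho-1|\le1/10$, we have $\omega_\rho(s)\le e^{-|s|/4}$ when $|s|>R$. The terms with $0<i\mu^2\le1$ show that $\mu^2$ times the denominator of $\Psi$ is at least $\frac12e^{-2B^*-1}$. Hence

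$$|\Psi|\le R+Ce^{2B^*}$$

for an absolute constant $C$. This bound is square integrable, since $R$ has an exponential tail and $B^*$ has a Gaussian tail.

Take any sequence $b\to0$ with admissible $\mu$ and $\mathcal K$. Pass to a subsequence along which $\mu^2\min\mathcal K\to x\in[0,\infty]$. After multiplication by $\mu^2$, the numerator and denominator of $\Psi$ are Riemann sums with uniformly small tails. So $\Psi\to\Pi_x$ almost surely, uniformly over admissible $(\rho,k,k')$. Apply dominated convergence and Lemma 1. ∎

**Proof of Theorem 4.** Under $\mathbb P_\infty$, each epoch ends in an alarm with conditional probability at most $2\Phi(-\sqrt{2\lambda})\le e^{-\lambda}$. Thus $\mathrm{ARL}\ge\gamma$.

Fix $M$ and $0<a\le b$. The estimates below hold for large $\gamma$, uniformly in $m$, $\nu$, and $a\le|\mu|\le b$. Write each $X_t$ as its conditional mean plus an i.i.d. standard normal noise.

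Every epoch has length at most $\bar w=(M+1)w+4\lambda\sqrt w+1=O(w^{5/2})$. Let $\kappa$ be the first time at or after $(\nu-3\bar w)^+$ at which an epoch begins, the first epoch beginning at $0$. On $\{\tau>\nu\}$ this stopping time exists, and either $\kappa=0$ or $\kappa\le\nu-2\bar w$. Condition on $\mathcal F_\kappa$.

*Step 1: a good event.* Consider the scans that would occur after $\kappa$ if scanning were never interrupted, up to and including the first wholly post-change scan. Let $\mathcal G$ be the event that:

- in each of these scans, every stream's average noise is below $w^{-1/4}/2$ in absolute value;
- the first calibration after $\kappa$ gives $|\theta-\mu|\le w^{-1/3}$, and the confirmation that follows raises the alarm.

The first condition fails with probability $O(\bar w\,e^{-\sqrt w/8})$. When it holds, one of these scans triggers a calibration. The first to do so selects stream $m$, and contains at least $w^{3/4}/(2b)$ post-change observations of it.

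A post-change calibration of stream $m$ misses by more than $w^{-1/3}$ with probability at most $2e^{-w^{1/3}/2}$. After an accurate calibration,

$$|\mu|\sqrt{n_\theta}\ge\sqrt{2\lambda}\,\big(1+w^{-1/4}/4\big),$$

so confirmation fails with probability at most $e^{-\lambda/(16\sqrt w)}$. Hence $\mathcal G$ fails with probability at most $e^{-cw^{1/3}}$ for some $c>0$. Since $\mathcal G\subseteq\{\tau>\nu\}$, conditioning on $\tau>\nu$ costs only a factor $1+o(1)$.

*Step 2: the bad event and the delay.* Each epoch begun at or after $\nu$ ends in an alarm with conditional probability at least $1/2$. So $(\tau-\nu)^+/\bar w$ has bounded fourth moment. Also $|\hat\nu-\tau|\le3\bar w$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $o(1)$ to both EDD and MSE.

On $\mathcal G$,

$$\tau-\nu\le(2M+1)w+n_\theta=(1+o(1))\,2\lambda/\mu^2,$$

which proves the delay bound.

*Step 3: the estimate.* Let $b\le1/10$. On $\mathcal G$, the times used by the estimator are spaced $M$ apart. Reindex them as $t_0+Mi$ for $-k<i\le k'$, where $\nu-M<t_0\le\nu$. The time $t_0$ is $\mathcal F_\kappa$-measurable, so the noises at the times $t_0+Mi>\kappa$ are i.i.d. Represent them, multiplied by $-\mu$, as increments $B(i\mu^2)-B((i-1)\mu^2)$.

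With $\rho=\theta/\mu$, the estimator's weights are then proportional to $\omega_\rho(i\mu^2)$. Therefore, on $\mathcal G$,

$$\big|\mu^2(\hat\nu-\nu)/M-\Psi\big|\le\mu^2 .$$

For large $\gamma$ we also have $|\rho-1|\le b$ and $k'\mu^2\ge1/b$ on $\mathcal G$. If $\nu\ge Mw$, the last three scans include a wholly pre-change scan, so $k\mu^2\ge wa^2\ge1/b$. If $\nu<Mw$, they include all pre-change observations of stream $m$, so $k$ is deterministic.

By Minkowski's inequality, the limit superior in the theorem is at most $(\sqrt{\psi(b)}+b^2)^2$. Take this as the function $\psi$ of the theorem, and apply Lemma 2. ∎

### A.5 Decaying-$\epsilon$-FOCuS Analysis

**Proof of Proposition 2.** The sampling rule does not depend on $\lambda$, and $\tau\to\infty$ almost surely as $\lambda\to\infty$. Write $\alpha_t^{(m)}$ for the age of stream $m$ in the unstopped algorithm. For every $n$, (1) gives

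$$\liminf_{\lambda\to\infty}\mathrm{MSE}_\mu\ge\frac1{Mn}\sum_{m=1}^M\sum_{t<n}\mathbb E_\infty\big[(\alpha_t^{(m)})^2\big]. \tag{9}$$

Fix integers $L,k_0\ge1$, and work under $\mathbb P_\infty$. Call a stream *settled* if its maximizing window has length $k\ge k_0$ and mean $\bar x$ with $|\bar x|\le1/k_0$.

Read a stream's first $i$ observations backward, with partial sums $S_1,\dots,S_i$. The window length is the maximizer of $|S_k|/\sqrt k$ over $k\le i$. For an infinite standard Gaussian walk, this maximizer tends to infinity by the law of the iterated logarithm, and $S_k/k\to0$. So the probability $\delta_i$ that a stream is unsettled after $i$ observations tends to $0$.

The leader is sampled next with probability at least $1/M$, and each stream moves from $i$ to $i+1$ observations at most once. The expected number of times $t<n$ with an unsettled leader is therefore at most $M^2\sum_{i<n}\delta_i=o(n)$. A settled leader makes the exploration probability at most $Mk_0^{-1/3}$. Thus the expected number of exploration steps up to $n$ is at most $nMk_0^{-1/3}+o(n)$.

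Suppose the leader at time $t$ is settled, with $\bar x\ge0$ by symmetry. Let $S_i'$ be the sum of its next $i$ unread observations. If $S'_i>i/k_0$ for all $1\le i\le L$, then for all such $i$,

$$\frac{(k\bar x+S'_i)^2}{k+i}>(k+i)\bar x^2\ge k\bar x^2 .$$

If there is also no exploration in $(t,t+L]$, this stream remains the leader and is the only one sampled. Every other stream then has $Z_t=\dots=Z_{t+L}$, and hence $\alpha^{(m)}_{t+L}\ge L/2$.

Letting $n\to\infty$ in (9) gives

$$\liminf_{\lambda\to\infty}\mathrm{MSE}_\mu\ge\frac{M-1}M\cdot\frac{L^2}4\Big(\mathbb P\big(S'_i>i/k_0\text{ for }1\le i\le L\big)-LMk_0^{-1/3}\Big).$$

As $k_0\to\infty$, Fact 2 shows that the right side has limit at least $L^{3/2}/16$. Since $L$ is arbitrary, the result follows. ∎
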